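# Complexity Analysis of Value Propagation in Real-Time Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A Q-learning agent moves forward along its actions, while its values move backward. We ask how the agent should walk so that the values move as fast as possible. Call a trajectory *worth k sweeps* if, for all rewards and initial values, 1-step Q-learning along it contracts as much as $k$ sweeps of synchronous value-iteration. We show that the price of a sweep is asymptotically independent of the topology. In every strongly connected deterministic state space with $e$ actions, depth $d$, and no identity actions, $k$ sweeps require at least $(e-1)k$ steps, even for an agent that has a map. With learning rate one, $(e-1)(k+d)$ steps suffice without a map. The exploration rule that achieves this is the goal-finding algorithm of Koenig and Simmons, run with no goal. Repeating a shortest tour of all actions can be slower by a factor linear in the number of states. In probabilistic domains with constant learning rate $\alpha$, a sweep costs at least $e/\alpha-1$ steps. The same rule approaches this price with high probability when $\alpha$ is small enough, the horizon is large compared with $d$, and high accuracy is required.

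## Introduction

Suppose that an agent is put into an unfamiliar town of one-way streets and has to learn the value of every street. It cannot be reset, and it updates the value of a street only when it drives along it. News about a distant reward therefore has to travel against the traffic, one street at a time. Which route should the agent take?

[Koenig and Simmons, 1993] showed that greedy Q-learning reaches a goal in $O(en)$ steps, where $n$ is the number of states and $e$ the number of actions, provided that it is zero-initialized and every action is penalized. Their proof rests on an invariant that ties the sum of the Q-values to the number of steps. They used it to bound one algorithm on one task from above. We show that it also bounds every exploration rule from below. Moreover, their algorithm essentially meets this lower bound in each individual state space, and it does so for all reward functions at once.

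The usual analysis of asynchronous updates cuts time into periods in which every value is updated and credits one contraction to each period [Baudet, 1978; Bertsekas and Tsitsiklis, 1989]. Bounds for Q-learning accordingly multiply the horizon by a cover time [Even-Dar and Mansour, 2003] or by $1/\mu_{\min}$, where $\mu_{\min}$ is the smallest stationary frequency of an action [Li et al., 2022; Li et al., 2024]. The strongest such bound that we know of is due to [Peng, 2026]. It replaces the mixing-time term by an additive hitting time, but keeps $1/\mu_{\min}$ as a factor. These results suggest that the agent should cover the actions as evenly as it can. We will see that this advice can lose a factor of $\Omega(n)$. Update orders that need not form a trajectory have been studied for shortest paths by [Eppstein, 2023] and [Hu and Kozma, 2024].

Our notation is as follows. There are $n\ge2$ states. An action $x=(s,a)$ belongs to its state $s$, and there are $e$ actions in all. $P_xf$ is the expected value of a function $f$ at the successor of $x$. The *depth* $d$ is the maximum, over all ordered pairs of states, of the smallest expected number of steps from the first to the second. We always assume that $d$ is finite. For a deterministic state space this means strong connectivity, and then $d\le n-1$. In that case $succ(x)$ denotes the successor of $x$, an *identity action* is one that leaves the state unchanged, and $\ell$ is the number of states that have one. The discount factor is $\gamma\in(0,1)$, the horizon is $H:=1/(1-\gamma)$, and $\|\cdot\|$ is the maximum norm.

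We obtain the following results.

- With constant learning rate $\alpha$, every trajectory that is worth $k$ sweeps has at least $(e/\alpha-1)k$ steps.
- In deterministic state spaces with $\alpha=1$, a local rule needs at most $(e-1+\ell)(k+d)$ steps. The covering argument gives only $O(edk)$. For $\ell=0$, any trajectory that is as fast disobeys this rule at most $(e-1)d$ times, however large $k$ is.
- In deterministic state spaces, the rule determines optimal policies in $O(en)$ steps for arbitrary real rewards under which all cycles are negative.
- In probabilistic state spaces with sufficiently small $\alpha$, the rule reduces the influence of the initial values to a fraction $\rho$ in $\lceil(e/\alpha)(H+4d+5)\ln(2/\rho)\rceil$ steps, with high probability. No rule needs fewer than $(e/\alpha-1)(H-1)\ln(1/\rho)$. This yields a sample bound for standard Q-learning in which $\mu_{\min}$ does not appear.

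## Reinforcement Learning

A *trajectory* is a sequence $s_0,x_0,s_1,x_1,\dots$ in which $x_t$ is an action of $s_t$ and $s_{t+1}$ is its outcome. Given rewards $r$ and a learning rate $\alpha\in(0,1]$, 1-step Q-learning [Watkins, 1989] sets

$$Q_{t+1}(x_t):=(1-\alpha)Q_t(x_t)+\alpha\big(r(x_t)+\gamma U_t(s_{t+1})\big),\qquad U_t(s):=\max_aQ_t(s,a).\tag{1}$$

Here and in all similar updates below, entries other than $x_t$ stay unchanged. We write $Q^*$ and $U^*$ for the optimal values.

An *exploration rule* chooses $x_t$. It may use the past, random bits, and complete knowledge of the state space and the rewards. To compare exploration rules, we take as our unit one sweep of synchronous value-iteration, which contracts by the factor $\gamma$.

**Definition 1** *A trajectory of $T$ steps is **worth $k$ sweeps** iff, for every reward function, any two runs $Q,Q'$ of (1) along it satisfy $\|Q_T-Q'_T\|\le\gamma^k\|Q_0-Q'_0\|$.*

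In a deterministic state space the constant sequence $Q^*$ is a run, so the definition gives $\|Q_T-Q^*\|\le\gamma^k\|Q_0-Q^*\|$. In a probabilistic state space there is also sampling error, which we treat separately.

## Task Representation

Koenig and Simmons give two tractable ways of representing the search for a goal: action penalties with initial values zero, and goal rewards with initial values one. We use both, with an empty set of goals. After a change of sign, the first gives the **clock table**

$$C_0:=0,\qquad C_{t+1}(x_t):=(1-\alpha)C_t(x_t)+\alpha\big(1+c_t(s_{t+1})\big),\qquad c_t(s):=\min_aC_t(s,a).$$

The second gives the **error table**

$$Z_0:=1,\qquad Z_{t+1}(x_t):=(1-\alpha)Z_t(x_t)+\alpha\gamma z_t(s_{t+1}),\qquad z_t(s):=\max_aZ_t(s,a).$$

Tables of this kind have appeared before. Goal-free real-time search has been used to cover graphs [Wagner et al., 1998; Koenig et al., 2001]. An on-policy version of $Z$ serves as a generalized visit counter in [Choshen et al., 2018]. Local counters of simulated synchronous rounds underlie the synchronizers of [Awerbuch, 1985]. For us the tables matter because they describe the worst case of Q-learning exactly.

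**Lemma 1** *A trajectory of $T$ steps is worth $k$ sweeps iff $\|Z_T\|\le\gamma^k$. Furthermore, $Z_t(x)\ge\gamma^{C_t(x)}$ for all $t$ and $x$, with equality if $\alpha=1$.*

*Proof.* Since $|U_t(s)-U'_t(s)|\le\max_a|Q_t(s,a)-Q'_t(s,a)|$, induction gives $|Q_t-Q'_t|\le\|Q_0-Q'_0\|Z_t$. Equality holds for $r=0$, $Q_0=1$, and $Q'_0=0$. This proves the first claim.

If $Z_t\ge\gamma^{C_t}$, then $z_t\ge\gamma^{c_t}$, and the convexity of $u\mapsto\gamma^u$ gives

$$Z_{t+1}(x_t)\ge(1-\alpha)\gamma^{C_t(x_t)}+\alpha\gamma^{1+c_t(s_{t+1})}\ge\gamma^{C_{t+1}(x_t)}.$$

For $\alpha=1$, the same induction holds with equalities. ∎

For the task with $r=0$ and $Q_0=1$, the actual error $Q_t-Q^*$ is $Z_t$. Thus one fixed task is hardest for all trajectories, and our lower bound will also apply to rules that randomize or know the task.

## Complexity of Propagating Values

### Using an Arbitrary Exploration Rule

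The following lemma is the invariant of [Koenig and Simmons, 1993], extended to arbitrary action selection, outcomes, and learning rate. Define

$$gap_t:=C_t(x_t)-c_t(s_t)\ge0,\qquad loop_t:=c_{t+1}(s_{t+1})-c_t(s_{t+1}).$$

**Lemma 2** *Every trajectory satisfies*

$$\sum_xC_T(x)-\alpha c_T(s_T)=\alpha\Big(T-\sum_{t<T}(gap_t+loop_t)\Big).\tag{2}$$

*Here $loop_t\ge0$, with $loop_t=0$ if $s_{t+1}\ne s_t$, and $loop_t\le\alpha$ if $gap_t=0$. The left side of (2) lies between $(e-\alpha)\min C_T$ and $(e-\alpha)\max C_T$.*

*Proof.* Step $t$ changes $\sum_xC(x)$ by

$$\alpha\big(1+c_t(s_{t+1})-C_t(x_t)\big)=\alpha\big(1+c_{t+1}(s_{t+1})-c_t(s_t)-gap_t-loop_t\big).$$

Summing over $t$ gives (2).

If $s_{t+1}\ne s_t$, no entry of $s_{t+1}$ changes. If $s_{t+1}=s_t$, the updated entry is at least $c_t(s_t)+\alpha$, with equality when $gap_t=0$. The claims about $loop_t$ follow.

Finally, $c_T(s_T)$ is one of the entries of $C_T$. The left side of (2) is therefore a combination of entries with non-negative weights that sum to $e-\alpha$. ∎

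**Theorem 1** *In every deterministic or probabilistic state space, and for every constant learning rate $\alpha\in(0,1]$, a trajectory of $T$ steps that is worth $k$ sweeps satisfies*

$$T\ge(e/\alpha-1)\,k+\sum_{t<T}gap_t.$$

*Proof.* Lemma 1 gives $\min C_T\ge k$. Now apply Lemma 2. ∎

The bound is due to the requirement that the updates form a trajectory. On a directed cycle with $\alpha=1$, updates performed against the direction of travel would achieve $k$ sweeps with only $k+e-1$ updates.

The bound also delays decisions. Let $\alpha=1$ and let $k$ be a positive integer. Use zero-initialized, undiscounted Q-learning with a penalty of one per action, and include in every $U(s)$ the option of giving up for a known total reward of $-(k-\frac12)$. Giving up at once is the only optimal policy. The option can only raise the Q-values, so $Q_t\ge-C_t$. The greedy policy is therefore wrong in some state as long as $\min C_t<k$. Consequently, no exploration rule makes it optimal in fewer than $(e-1)k$ steps.

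### Using the Clock Rule

Theorem 1 suggests keeping every gap at zero.

**Definition 2** *The **clock rule** always executes an action of the current state that has the smallest clock value. Ties are broken arbitrarily.*

> Initially, $C(x)=0$ for all actions $x$.
>
> 1. Let $s$ be the current state, and choose an action $x$ of $s$ that minimizes $C(x)$.
> 2. Execute $x$. Observe its reward $r(x)$ and the new state $s'$.
> 3. Set $C(x):=(1-\alpha)C(x)+\alpha(1+\min_aC(s',a))$.
> 4. Set $Q(x):=(1-\alpha)Q(x)+\alpha(r(x)+\gamma\max_aQ(s',a))$.
> 5. Go to 1.

*Figure 1: Q-learning with the clock rule*

Lines 1 to 3 are the action-penalty algorithm of Koenig and Simmons, searching for a goal that does not exist. Line 4 has no influence on the trajectory. It can therefore be carried out for any number of reward functions and discount factors in parallel.

To bound the number of steps, we show that no clock gets far ahead of the others. This is the consistency argument of Koenig and Simmons. With probabilistic domains in mind, we state it for the table

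$$M_0:=0,\qquad M_{t+1}(x_t):=(1-\alpha)M_t(x_t)+\alpha(1+P_{x_t}m_t),\qquad m_t(s):=\min_aM_t(s,a).$$

In deterministic state spaces, $M=C$.

**Lemma 3** *Along every trajectory, $M_t$ is non-decreasing in $t$. For all $x$ and $s$,*

$$M_t(x)\le1+P_xm_t,\qquad m_t(s)\le\min M_t+d,\qquad M_t(x)\le\min M_t+d+1.$$

*Proof.* The first inequality holds initially. If it holds at time $t$, then $M_t(x)\le M_{t+1}(x)\le1+P_xm_t\le1+P_xm_{t+1}$ for all $x$.

Now fix $t$. We have $m_t(s)\le1+P_xm_t$ for every action $x$ of $s$. Hence, under any policy, $m_t$ of the current state plus the number of steps taken is a submartingale with bounded increments. Choose a policy that reaches a minimizer of $m_t$ from $s$ in at most $d$ expected steps. Optional stopping gives the second inequality. The third follows from the first two. ∎

**Theorem 2** *Let the state space be deterministic, let $\alpha=1$, and let $k$ be a positive integer. After $(e-1+\ell)(k+d)$ steps of the clock rule, $\min C\ge k$, and so the trajectory is worth $k$ sweeps.*

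*Proof.* Clock values are integers. Suppose that $\min C_T\le k-1$. By Lemma 3, all entries of $C_T$ are at most $k+d$. Two different entries are at most $k$: a minimal one, and that of an action that enters its state from another state. The left side of (2) is a sum of $e-1$ different entries, so it is strictly less than $(e-1)(k+d)$.

All gaps are zero. Each non-zero $loop_t$ is an increase of $c$ at a state with an identity action. Since $c$ never decreases, $\sum_{t<T}loop_t\le\ell(k+d)$. Now (2) gives $T<(e-1+\ell)(k+d)$. The last claim follows from Lemma 1. ∎

For $\ell=0$, the clock rule is thus within a factor $1+d/k$ of the best trajectory in each state space. It is also essentially the only rule with this speed. A step that disobeys it has $gap_t\ge1$. By Theorem 1, a trajectory that achieves $k$ sweeps within $(e-1)(k+d)$ steps contains at most $(e-1)d$ such steps.

Varying the learning rate does not help in deterministic state spaces. Let $C$ be computed with rate one and $Z$ with arbitrary rates $\alpha_t\in[0,1]$. Since $C$ never decreases, induction gives

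$$Z_{t+1}(x_t)\ge(1-\alpha_t)\gamma^{C_t(x_t)}+\alpha_t\gamma^{C_{t+1}(x_t)}\ge\gamma^{C_{t+1}(x_t)}.$$

Hence $(e-1)k$ steps remain necessary.

The two theorems can also be stated without reference to learning. For $\alpha=1$ and $k\ge1$, we have $C_T(x)\ge k$ iff $x$ has been executed and $c(succ(x))\ge k-1$ held just before its last execution. By induction on $k$, this means that every walk of $k$ actions that starts with $x$ occurs, in reverse order, as a subsequence of the trajectory.

**Corollary 1** *In every strongly connected directed graph without loops, with $e$ edges and diameter $d$, the shortest walk that contains every walk of $k$ edges in reverse order as a subsequence has length between $(e-1)k$ and $(e-1)(k+d)$.*

### Using a Covering Tour

We now compare the clock rule with even coverage, for $\alpha=1$. Take states $1,\dots,3w$, where $w\ge2$, and the following actions:

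- an action from $i$ to $i+1$ for every $i<3w$;
- a *return action* from each of the last $w$ states to each of the first $w$ states;
- an action $y$ from state 2 to state 1.

Then $e=w^2+3w$ and $d=3w-1$. More than $w$ steps separate any two executions of return actions. Hence every closed tour of all actions has more than $w^3$ steps, and every stationary behavior has $\mu_{\min}<1/w^3$. Even one sweep takes $\Omega(ed)$ steps, so the term $d$ in Theorem 2 cannot be dropped.

A shortest closed tour of all actions executes $y$ only once. Indeed, $y$ is always followed by the action from 1 to 2, and a second such pair could be deleted. When $y$ is executed, Lemma 3 gives

$$C_{t+1}(y)=1+c_t(1)\le2+c_t(2)\le2+C_t(y).$$

Repeating a shortest tour therefore takes at least $(k/2-1)w^3$ steps to achieve $k$ sweeps. For $k\ge n$ this is $\Omega(n^3k)$, whereas the clock rule takes $O(n^2k)$ steps.

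### Value-Iteration

In a deterministic state space, 1-step value-iteration sets $U(s):=\max_a(r(s,a)+\gamma U(succ(s,a)))$ in the current state and then moves on. Assume that $\ell=0$. As in Lemma 1, its worst-case error factor at $s$ is $\gamma^{c(s)}$, where $c$ starts at zero and is updated by $c(s):=1+\min_ac(succ(s,a))$.

Consider the sum of $c$ over the $n-1$ states that the agent does not occupy. A step from $s$ to $s'$ changes this sum by $1+\min_ac(succ(s,a))-c(s')$. This is at most one, so $k$ sweeps need at least $(n-1)k$ steps.

The change is exactly one if the agent moves to a successor with the smallest value of $c$, as LRTA\* does [Korf, 1990]. The proof of Lemma 3 gives $\max c\le\min c+d$. Thus $(n-1)(k+d)$ steps of this rule suffice.

## Determining Optimal Policies

For equal penalties, the bi-directional Q-learning algorithm of Koenig and Simmons finds shortest paths from all states to a goal in $O(en)$ steps. With unequal penalties, a search that is driven by the penalties can circle a cheap cycle arbitrarily often. Simulating $n$ sweeps with covering tours avoids this but gives only $O(en^2)$. The clock rule restores the bound $O(en)$, still with 1-step updates and without a map.

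Let the state space be deterministic and let $G$ be a non-empty set of goal states. Rewards are arbitrary real numbers such that every cycle has negative total reward. $Q^*(x)$ now denotes the largest undiscounted total reward of a walk that starts with $x$ and ends on its first arrival in $G$. We run Figure 1 with $\alpha=1$ and three changes:

- All Q-values are initially $-\infty$.
- Line 4 becomes $Q(x):=r(x)+U(s')$, where $U(s'):=0$ for $s'\in G$.
- The agent counts the number $n_t$ of different states it has visited, and stops when $c_t(s_t)\ge2n_t$.

**Theorem 3** *Under these assumptions, the algorithm stops with $Q=Q^*$ after at most $(e-1+\ell)(2n+d)=O(en)$ steps. It needs no initial knowledge of $n$, $d$, or the rewards.*

*Proof.* By induction, $Q_t\le Q^*$. We claim that $Q_t(x)$ is at least the total reward of every walk that starts with $x$, ends on its first arrival in $G$, and has at most $C_t(x)$ actions. This is vacuous initially. Consider an update of $x$ at time $t$, with successor $s'$. If $s'\in G$, the new value is exact. Otherwise, a walk of at most $C_{t+1}(x)$ actions continues with some action $x'$ of $s'$, and its remainder has at most $c_t(s')\le C_t(x')$ actions. The claim for $x'$ gives the claim for $x$.

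Cycles are negative, so optimal walks have at most $n$ actions. Hence $Q_t=Q^*$ once $\min C_t\ge n$.

If some state is unvisited, a nearest one is at most $n_t$ steps from $s_t$ and has $c_t=0$. Lemma 3 then gives $c_t(s_t)\le n_t$, and the agent does not stop. When it stops, we therefore have $n_t=n$ and $\min C_t\ge2n-d>n$. It stops at the latest when $\min C_t\ge2n$, and Theorem 2 bounds that time. ∎

The trajectory depends on neither $G$ nor $r$. With one Q-table per goal, the same $O(en)$ steps yield optimal paths between all pairs of states.

## Extensions

Theorem 1 already covers probabilistic domains. We now show that the clock rule nearly attains it there if $\alpha$ is small. The difficulty is that the clocks are noisy and can decrease, so Lemma 3 no longer applies to $C$.

Fix a number of steps $T$ and $\delta\in(0,1)$, and put $\iota:=\ln(4eT/\delta)$, where $e$ is still the number of actions. We use two standard inequalities for a sum of martingale differences.

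- *Azuma–Hoeffding.* If the terms lie in predictable intervals of fixed lengths $L_i$, the sum exceeds $\eta$ in absolute value with probability at most $2\exp(-2\eta^2/\sum L_i^2)$.
- *[Freedman, 1975].* If the terms are bounded in absolute value by $R$ and their conditional variances sum to at most $V$, the sum exceeds $\sqrt{2V\iota}+2R\iota/3$ with probability at most $\exp(-\iota)$.

Both are applied as follows. Let $\xi_t$ have mean zero given the history up to and including the choice of $x_t$. Its *running average* is the table defined by $W_0:=0$ and $W_{t+1}(x_t):=(1-\alpha)W_t(x_t)+\alpha\xi_t$. After the $j$th execution of $x$,

$$W(x)=\sum_{i\le j}\alpha(1-\alpha)^{j-i}\xi_{t(i)},$$

where $t(i)$ is the time of the $i$th execution. We take a term to be zero if that execution does not occur before $T$. For fixed $x$ and $j$, this is a sum of martingale differences with fixed weights. The weights are at most $\alpha$, and their squares sum to at most $\alpha$. A union bound over the $eT$ pairs $(x,j)$ thus controls $W_t(x)$ for all $x$ and all $t\le T$, under any exploration rule.

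### Propagating Values in Probabilistic Domains

The next lemma says that all clocks advance together, at the largest speed that Lemma 2 permits.

**Lemma 4** *Put $v:=\alpha/(e-\alpha)$, $K:=vT$, and $B:=d+1$. Assume that $\alpha\le1/(32(K+B)^2\iota)$. Under the clock rule, with probability at least $1-\delta/2$,*

$$vt-2B-1\le C_t(x)\le vt+2B\qquad\text{for all }x\text{ and all }t\le T.$$

*Proof.* Put $\eta:=B/(4(K+B))\le1/4$. Let $\xi_t:=c_t(s_{t+1})-P_{x_t}c_t$ if $\max C_t-\min C_t\le2B$, and $\xi_t:=0$ otherwise. Let $W$ be its running average. By Azuma–Hoeffding, $\|W_t\|\le\eta$ for all $t\le T$, except with probability

$$2eT\exp\big(-\eta^2/(2\alpha B^2)\big)\le2eT\exp(-\iota)=\delta/2.$$

On this event we prove by induction that, for all $t\le T$,

$$|C_t-W_t-M_t|\le\eta M_t,\tag{3}$$

$$\max C_t-\min C_t\le2B.\tag{4}$$

Inequality (3) holds for $t=0$. Suppose that it holds at time $t$. Then

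$$|C_t-M_t|\le\eta(M_t+1).\tag{5}$$

Lemma 2 gives $\min C_t\le vt\le K$, so $\min M_t\le(K+\eta)/(1-\eta)\le2K+1$. By Lemma 3 and $B\ge2$, we get $M_t+1\le2K+2+B\le2(K+B)$. Thus (5) yields $\|C_t-M_t\|\le B/2$. The entries of $M_t$ differ by at most $B$, and (4) follows.

Because of (4), $\xi_t$ is not truncated, and so

$$(C_{t+1}-W_{t+1})(x_t)=(1-\alpha)(C_t-W_t)(x_t)+\alpha(1+P_{x_t}c_t).$$

Taking minima in the two inequalities of (5) gives $|c_t-m_t|\le\eta(m_t+1)$. Subtracting the update of $M$, we obtain

$$|(C_{t+1}-W_{t+1}-M_{t+1})(x_t)|\le(1-\alpha)\eta M_t(x_t)+\alpha\eta(1+P_{x_t}m_t)=\eta M_{t+1}(x_t).$$

This completes the induction.

Under the clock rule, $gap_t=0$ and $loop_t\le\alpha$. Lemma 2 therefore gives $\min C_t\le vt$ and $\max C_t\ge(1-\alpha)vt\ge vt-1$, since $\alpha K\le1$. Together with (4), this proves the lemma. ∎

**Theorem 4** *Let $\rho\in(0,\frac12]$, $\lambda:=\ln(2/\rho)$, $\Lambda:=H+4d+5$, and $T:=\lceil e\Lambda\lambda/\alpha\rceil$. If $\alpha\le1/(288\Lambda^2\lambda^2\iota)$, then the clock rule achieves $\|Z_T\|\le\rho$ with probability at least $1-\delta/2$. No trajectory achieves $\|Z_t\|\le\rho$ in fewer than $(e/\alpha-1)(H-1)\ln(1/\rho)$ steps.*

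*Proof.* The lower bound is Theorem 1 with $\gamma^k=\rho$, since $\ln(1/\gamma)\le1/(H-1)$.

For the upper bound, $e\ge2$ gives $K\le2\Lambda\lambda+1$, and hence $K+B\le3\Lambda\lambda$. So Lemma 4 applies. On its event,

$$Y_t(x):=H+2B+vt-C_t(x)\in[H,\Lambda]\qquad\text{for all }t\le T.$$

Put $\kappa_t:=(1-v/\Lambda)^t/(H+2B)$. We show by induction that $Z_t\le\kappa_tY_t$. Equality holds for $t=0$. For the step, let

$$u:=\max_aY_t(s_{t+1},a)=H+2B+vt-c_t(s_{t+1}).$$

Since $u\ge H$, we have $\gamma u\le u-1$. Therefore

$$Z_{t+1}(x_t)\le\kappa_t\big((1-\alpha)Y_t(x_t)+\alpha(u-1)\big)=\kappa_t\big(Y_{t+1}(x_t)-v\big).$$

Every other action satisfies $Z_{t+1}(x)\le\kappa_tY_t(x)=\kappa_t(Y_{t+1}(x)-v)$. Since $Y_{t+1}\le\Lambda$, we have $Y_{t+1}-v\le(1-v/\Lambda)Y_{t+1}$, which completes the induction.

Finally, $\Lambda\le2(H+2B)$ and $v\ge\alpha/e$ give $\|Z_T\|\le2\exp(-vT/\Lambda)\le\rho$. ∎

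Under the stated condition on $\alpha$, the ratio of the two bounds tends to one as $d/H$ and $\rho$ tend to zero.

### Including the Sampling Error

The sampling error can be bounded independently of the exploration rule. The next lemma adapts the envelope argument of [Peng, 2026], including its quadratic correction for the variance, to arbitrary rules and initial values. We prove it for completeness.

**Lemma 5** *Let the rewards lie in $[0,1]$, let $Q_0$ lie in $[0,H]$, and let $\varepsilon\in(0,1]$. If $\alpha\le\varepsilon^2/(96H^3\iota)$, then under any exploration rule, with probability at least $1-\delta/2$,*

$$|Q_t-Q^*|\le\varepsilon/2+HZ_t\qquad\text{for all }t\le T.$$

*Proof.* Put $\theta:=\varepsilon/(4H)$, $\psi(u):=2H-u^2/(2H)$, and $\varphi_\pm(u):=u\pm\theta\psi(u)$. On $[0,H]$, the function $\psi$ is positive, and $\varphi_\pm$ are increasing, 2-Lipschitz, and within $\varepsilon/2$ of the identity. Let $f_\pm:=\varphi_\pm(U^*)$ and $F_\pm(x):=r(x)+\gamma P_xf_\pm$.

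Fix $x$. Let $p$ and $\sigma^2$ be the mean and variance of $U^*$ at its successor, and let $q:=Q^*(x)=r(x)+\gamma p$. Since $q^2-\gamma p^2\le r(x)(q+\gamma p)\le2H$,

$$\psi(q)-\gamma P_x\psi(U^*)=2-\frac{q^2-\gamma p^2}{2H}+\frac{\gamma\sigma^2}{2H}\ge1+\frac{\gamma\sigma^2}{2H}.$$

With $b(x):=\theta(1+\gamma\sigma^2/(2H))$, this says that $F_++b\le\varphi_+(Q^*)$ and $F_--b\ge\varphi_-(Q^*)$.

Let $W^\pm$ be the running average of $\gamma(f_\pm(s_{t+1})-P_{x_t}f_\pm)$. When $x_t=x$, the term in parentheses has absolute value at most $2H$ and variance at most $4\sigma^2$. The threshold in Freedman's inequality is therefore at most

$$\gamma\Big(\sqrt{8\sigma^2\alpha\iota}+\tfrac43H\alpha\iota\Big)\le\gamma\Big(\frac{\theta\sigma^2}{2H}+\frac{6H\alpha\iota}{\theta}\Big)\le b(x).$$

Hence, except with probability $2eT\exp(-\iota)=\delta/2$, we have for all $t\le T$

$$F_++W^+_t\le\varphi_+(Q^*),\qquad F_-+W^-_t\ge\varphi_-(Q^*).\tag{6}$$

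On this event we claim that

$$F_-+W^-_t-HZ_t\le Q_t\le F_++W^+_t+HZ_t.\tag{7}$$

This holds initially, because $F_-\le Q^*\le F_+$ and $\|Q_0-Q^*\|\le H$. If it holds at time $t$, then (6) and the monotonicity of $\varphi_\pm$ give $f_--Hz_t\le U_t\le f_++Hz_t$. Substituting these bounds and (7) into (1) gives (7) at time $t+1$. Together, (6) and (7) prove the lemma. ∎

**Corollary 2** *Let the rewards lie in $[0,1]$, let $Q_0$ lie in $[0,H]$, and let $\varepsilon\in(0,1]$. There is a constant learning rate, depending only on $e,d,H,\varepsilon,\delta$, for which Figure 1 achieves $\|Q_T-Q^*\|\le\varepsilon$ with probability at least $1-\delta$ after*

$$T=\tilde O\big(eH^3(H+d)/\varepsilon^2+ed^3\big)$$

*steps. Here $\tilde O$ hides logarithmic factors.*

*Proof.* Apply Theorem 4 with $\rho=\varepsilon/(2H)$, together with Lemma 5. Since $\iota$ grows only logarithmically in $1/\alpha$, both conditions on $\alpha$ can be met with $1/\alpha=\tilde O(H^3/\varepsilon^2+(H+d)^2)$. ∎

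For $d\le H$, the bound is $\tilde O(eH^4/\varepsilon^2)$. This equals the bound of [Li et al., 2024] for synchronous Q-learning, which has a simulator for every action. The single-trajectory bounds of [Li et al., 2024] and [Peng, 2026] have leading term $H^4/(\mu_{\min}\varepsilon^2)$. In our covering example, $1/\mu_{\min}=\Omega(ed)$ for every stationary behavior, and this remains true if each action leaves the state unchanged with probability one half. There, for $d\le H$, Corollary 2 is smaller by a factor of order $d$, up to logarithms. This comparison concerns the standard update (1). Variance-reduced updates depend better on $H$ [Li et al., 2022], and we claim no improvement over them.

## Conclusion

A Q-learning agent that has to walk cannot propagate values arbitrarily fast, even with a map. The limit is set by the number of actions, and the clock rule pays for the topology only through an additive term. Figure 2 collects the results for deterministic domains. With a small learning rate, the same picture holds in probabilistic domains.

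| Algorithm | Necessary for every rule | Sufficient for the clock rule |
|---|---|---|
| Q-learning | $(e-1)k$ | $(e-1)(k+d)$ |
| Value-iteration | $(n-1)k$ | $(n-1)(k+d)$ |

*Figure 2: Steps needed for $k$ sweeps in any strongly connected deterministic state space without identity actions, with learning rate one*

Our lower bounds are worst cases over tasks, and they concern 1-step updates. A particular task may converge faster, as may an algorithm that replays its experience or plans with a model. Within these limits, the fastest way to learn about all rewards is essentially to ignore them, penalize every action, and search for a goal that is not there.
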